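# Uniform Convergence for Unbounded Losses of Finite Pseudo Dimension: The Minimax Rate for Every Tail

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haussler's uniform convergence theorem for classes of pseudo dimension $d$, and its optimal form due to Li, Long and Srinivasan, require all losses to lie in a fixed interval $[0,M]$. We remove this requirement without assuming an envelope function in its place. Consider a countable class of nonnegative integrable functions, $m\ge 3d$ independent examples, and a failure probability $\delta\le 1/4$. We bound the uniform error of trimmed empirical means by an explicit functional $\Psi$ of the laws of the individual functions. The same bound limits how far ordinary empirical means can fall below the true ones. Conversely, for every law $\mu$ with finite mean we construct a class, with tails no heavier than those of $\mu$, on which no estimator and no rule for selecting a function does better, up to a universal constant.

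It follows that, in the worst case over classes, the rate $\sqrt{d/m}$ holds exactly when $\mu$ belongs to a small Lebesgue space. When boundedness is relaxed to a relative $p$th moment condition, the sample size of Li, Long and Srinivasan still suffices for trimmed means if $p>2$. For $p=2$ and small relative error $\alpha$, Haussler's original bound, with its additional $\ln(1/\alpha)$, is optimal.

## 1 Introduction

Haussler's decision theoretic version of the PAC model [11] treats classification, regression and density estimation by a single uniform convergence argument. For bounded losses, the order of the resulting sample size has been settled since [13]. The boundedness assumption is less well understood, and it raises three difficulties.

1. The losses that motivate the model, such as the quadratic and log likelihood losses, are unbounded. To bound them one must restrict the outcomes, or keep all probabilities away from zero.
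2. The usual substitute is an integrable envelope. This is a condition on the supremum of the class, and it can fail even when every individual loss has a light tail.
3. The known bounds without an envelope concern particular moments. They do not say which feature of the tail determines the error.

We determine that feature, with upper and lower bounds that match for every tail.

### 1.1 Overview of the framework

Examples $\xi_1,\dots,\xi_m$ are drawn independently from a distribution $P$ on a set $S$. A class $\mathbf F$ of nonnegative functions on $S$ is given. In a learning problem it is the class $l_{\mathcal H}$ of losses incurred by the hypotheses. We write $\mathbf E f$ and $\widehat{\mathbf E}f$ for the true and empirical means, and measure relative error by

$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$

Suppose that $\mathbf F$ has pseudo dimension $d$ and range $[0,M]$, and that $\nu\le M/2$. Theorem 6 of [11] gives $d_\nu(\widehat{\mathbf E}f,\mathbf Ef)\le\alpha$ for all $f\in\mathbf F$, with probability $1-\delta$, at a sample size of order

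$$\frac{M}{\alpha^2\nu}\Big(d\ln\frac{M}{\alpha\nu}+\ln\frac1\delta\Big).\tag{1}$$

Li, Long and Srinivasan [13] reduced this to

$$\frac{M}{\alpha^2\nu}\Big(d\ln\frac{M}{\nu}+\ln\frac1\delta\Big),\tag{2}$$

and showed that (2) is optimal.

### 1.2 Summary and discussion of the results

Let $f^*$ be the decreasing rearrangement of $f$. The quantity that replaces the bound $M$ is

$$\Lambda(f)=\int_0^\infty\Big(\int_0^{e^{-u^2}}f^*(s)^2\,ds\Big)^{1/2}du .$$

With $q=(d\ln(m/d)+\ln(1/\delta))/m$, put

$$\Psi(f)=\min_{\tau\ge0}\Big\{\mathbf E(f-\tau)_++q\tau+\sqrt{\tfrac{\ln(1/\delta)}m}\,\|f\wedge\tau\|_2+\sqrt{\tfrac dm}\,\Lambda(f\wedge\tau)\Big\}.\tag{3}$$

Our main result, Theorem 2, concerns countable classes of pseudo dimension at most $d$, with $m\ge3d$ and $\delta\le1/4$. It says that a trimmed mean estimates all $f\in\mathbf F$ with $\Psi(f)\le R$ to within $O(R)$, with probability $1-\delta$. The trimming depends only on $d$, $m$ and $\delta$. Theorem 3 is the converse. For every law $\mu$ with finite mean, some class with tails dominated by $\mu$ forces an error of order $\Psi(\mu)$ on every procedure.

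Corollary 1 returns to the $d_\nu$ metric. It replaces $f\le M$ by the weaker condition $\mathbf Ef^p\le M^{p-1}(\nu+\mathbf Ef)$, and finds the optimal sample size for each fixed $p>1$ and small $\alpha$. This size is (2) for $p>2$ and (1) for $p=2$. Corollary 2 shows that the worst-case rate is $\sqrt{d/m}$ if and only if $\Lambda(\mu)<\infty$. For classes of infinite pseudo dimension, Theorem 1 extends Haussler's covering number bound [11, Theorem 2] to the case $p=2$, with larger constants.

### 1.3 Overview of methods and earlier work

The recent refinements of uniform convergence by Portier [18] and by Alon, Hanneke, Moran and Waknine [1] concern bounded classes. The maximal inequalities of Giné and Koltchinskii [10] and of Chernozhukov, Chetverikov and Kato [6] allow unbounded classes, but need an envelope.

The closest work without an envelope is that of Cortes, Greenberg and Mohri [7], which continues Vapnik's [20]. They bound $\mathbf Ef-\widehat{\mathbf E}f$ by order $\|f\|_2\sqrt{q\ln(1/q)}$, and by order $\|f\|_p\sqrt q$ for $p>2$. Their $d$ is the dimension of the family of level sets, and their normalization is function by function. For a class with bounded second or $p$th moment, (3) gives the rates $\sqrt q$ and $\sqrt{(d+\ln(1/\delta))/m}$ respectively.

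Trimmed means and other robust estimators have been analyzed uniformly over classes in terms of Rademacher or Gaussian averages [15, 17, 3], and in terms of discretizations [12]. We know of no earlier bound in terms of pseudo dimension that is sharp for every tail.

Two routes through known results also deserve mention. One truncates and applies the standard inequality (6) below. The other integrates the bounds of [13] over level sets. For power moments these routes can be pushed to the upper bounds of Corollary 1, so we do not claim those bounds as new. For general tails both routes can lose a factor $(\ln m)^{1/2-o(1)}$, as Section 6 shows.

Our upper bound cuts each function into slices at doubly exponential heights, a choice of scales borrowed from generic chaining [19]. The functional $\Lambda$ is equivalent to the norm of the small Lebesgue space $L^{(2}$, in the form given by Fiorenza and Karadzhov [9]. Our lower bound hides a path in a tree and uses a second moment calculation, as in [2]. Its dependence on $\delta$ comes from a two-point argument of the kind used for a single mean in [8]. Theorem 1 combines truncation, in the spirit of Catoni [5], with symmetrization with a quadratic offset, as in [14].

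### 1.4 Organization of the paper

Section 2 collects the properties of $\Lambda$ and $\Psi$. Section 3 treats arbitrary classes, and Section 4 treats classes of finite pseudo dimension. The lower bound is in Section 5 and the applications are in Section 6. Two routine proofs are placed in the appendix.

### 1.5 Notational conventions

All classes are countable, so that suprema are measurable. Their members are nonnegative and integrable. We write $a\wedge b=\min(a,b)$ and $\ln^+a=\max(\ln a,0)$. The letter $C$ denotes a universal constant, and $C_p$ a constant depending only on $p$. Both may change from line to line.

The pseudo dimension $\dim_P(\mathbf F)$ is the largest number of points $x_i$ for which there are thresholds $r_i$ such that the vectors $(1\{f(x_i)>r_i\})_i$, $f\in\mathbf F$, realize every binary pattern. It does not increase when $\mathbf F$ is composed with a fixed monotone function [11, Theorem 4].

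The symbol $\mathcal N(\epsilon,\mathbf F_{|\bar\xi})$ denotes the covering number of the restriction of $\mathbf F$ to $\bar\xi$, in the normalized $L^1$ distance. From Section 4 on, and whenever $\Psi$ appears, $d\ge1$, $m\ge3d$, $0<\delta\le1/4$, and

$$L=\ln(m/d)>1,\qquad t=\ln(1/\delta)>1,\qquad q=(dL+t)/m .$$

## 2 Measuring the tail of a loss

**Definition 1** *For $s>0$ let $f^*(s)=\inf\{y\ge0:P(f>y)\le s\}$, and let $V_f(r)=(\int_0^rf^*(s)^2ds)^{1/2}$. Thus $\Lambda(f)=\int_0^\infty V_f(e^{-u^2})\,du$. We say that $f$ is* dominated *by a law $\mu$ on $[0,\infty)$ if $P(f>y)\le\mu((y,\infty))$ for all $y\ge0$.*

Both $\Lambda$ and $\Psi$ depend only on the law of $f$, so $\Lambda(\mu)$ and $\Psi(\mu)$ make sense. If $f$ is dominated by $\mu$, then $\Psi(f)\le\Psi(\mu)$.

**Lemma 1**

1. *$\|f\|_2\le\Lambda(f)$, and $V_f(r)\sqrt{\ln(1/r)}\le\Lambda(f)$ for $0<r<1$.*
2. *Let $A,\rho,\gamma>0$. If $V_f(r)\le A\min(1,(r/\rho)^{\gamma/2})$ for all $r\in(0,1]$, then*
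$$\Lambda(f)\le A\Big(\sqrt{\ln^+(1/\rho)}+\sqrt{\pi/(2\gamma)}\Big).$$
*In particular, if $f\le\tau$ and $\|f\|_2\le A$, this holds with $\rho=A^2/\tau^2$ and $\gamma=1$.*
3. *If $f$ and $g$ are nondecreasing functions of the same random variable, then $\Lambda(f+g)\le\Lambda(f)+\Lambda(g)$.*
4. *$\mathbf E(f-\tau)_++q\tau\ge\int_0^qf^*$ for all $\tau\ge0$, with equality at $\tau=f^*(q)$.*

The proof is in Appendix A.1. By part 3, the expression in (3) is continuous in $\tau$. It tends to infinity with $\tau$, so the minimum is attained.

## 3 Uniformly good estimates of unbounded means

### 3.1 Why large values must be discounted

Let $\mu$ have unbounded support and rearrangement $\varphi$. Partition $S$ into $N$ sets of probability $1/N$, and let $\mathbf F$ consist of their indicators multiplied by $\varphi(1/N)$. For $N\ge2$ this class has pseudo dimension at most 1 and is dominated by $\mu$. Yet $\max_f\widehat{\mathbf E}f\ge\varphi(1/N)/m$, which is arbitrarily large for large $N$. So no condition of this kind keeps ordinary empirical means from overshooting.

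**Definition 2** *The* trimmed mean *$\widehat{\mathbf E}_kf$ is obtained by deleting the $k$ largest of the values $f(\xi_1),\dots,f(\xi_m)$, or all of them if $k\ge m$, and dividing the sum of the others by $m$.*

### 3.2 Arbitrary classes

When a second moment bound is known, clipping at a fixed height is enough.

**Theorem 1** *Let $M,\nu>0$, $0<\alpha<1$ and $m\ge1$. Let $\mathbf F$ be a countable class of nonnegative integrable functions with $\mathbf Ef^2\le M(\nu+\mathbf Ef)$ for all $f\in\mathbf F$. Put $\tau=5M/\alpha$ and $\mathbf F^\tau=\{f\wedge\tau:f\in\mathbf F\}$. Then*

$$\mathbf{Pr}\Big(\exists f\in\mathbf F:\ |\widehat{\mathbf E}(f\wedge\tau)-\mathbf Ef|>\alpha(\nu+\mathbf Ef)\Big)\le3\,\mathbf E\,\mathcal N\big(\alpha\nu/64,\mathbf F^\tau_{|\bar\zeta}\big)\,e^{-\alpha^2\nu m/40M},$$

*where $\bar\zeta$ consists of $2m$ independent examples.*

Outside this event, $d_\nu(\widehat{\mathbf E}(f\wedge\tau),\mathbf Ef)\le\alpha$ for all $f$. If $f\le M$, the hypothesis holds and $f\wedge\tau=f$, so we recover Haussler's bound up to constants and the doubled sample. The proof is in Appendix A.2.

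## 4 Classes of finite pseudo dimension

**Theorem 2** *There are universal constants $C_0\ge1$ and $C$ with the following property. Let $\mathbf F$ be a countable class of nonnegative integrable functions with $\dim_P(\mathbf F)\le d$. Let $m\ge3d$, $0<\delta\le1/4$, $R>0$ and $k=\lceil C_0qm\rceil$. With probability at least $1-\delta$, every $f\in\mathbf F$ with $\Psi(f)\le R$ satisfies*

$$|\widehat{\mathbf E}_kf-\mathbf Ef|\le CR.$$

*On the same event, these $f$ satisfy*

$$-CR\le\widehat{\mathbf E}f-\mathbf Ef\le CR+\frac1m\max_{|I|\le k}\sum_{i\in I}f(\xi_i).$$

The theorem treats one level $R$ at a time. The estimator does not depend on $R$, so $N$ levels can be handled together by replacing $\delta$ with $\delta/N$. Signed functions are handled by applying the theorem to their positive and negative parts.

The proof rests on two lemmas. The first records known results. For a class $\mathbf G$, write $Z(\mathbf G)=\sup_{g\in\mathbf G}|\widehat{\mathbf E}g-\mathbf Eg|$.

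**Lemma 2** *Let $\mathbf G$ be a countable class of functions into $[0,U]$, with $\|g\|_2\le v$ for all $g\in\mathbf G$, and let $x>0$.*

1. *(Talagrand's inequality, in the form due to Bousquet [4].) With probability at least $1-e^{-x}$,*
$$Z(\mathbf G)\le2\,\mathbf EZ(\mathbf G)+v\sqrt{2x/m}+2Ux/m.\tag{4}$$
2. *([6, Corollary 5.1]; see also [10].) Suppose $0<v\le U$, $A\ge e$ and $D\ge1$. Suppose that for every finitely supported probability measure $Q$ and every $\eta\in(0,1]$, at most $(A/\eta)^D$ balls of radius $\eta U$ in $L^2(Q)$ cover $\mathbf G$. Then*
$$\mathbf EZ(\mathbf G)\le C\Big(v\sqrt{\frac{D\ln(AU/v)}m}+\frac{UD\ln(AU/v)}m\Big).\tag{5}$$

If $\dim_P(\mathbf G)\le d$, Pollard's bound [11, Theorem 5] gives an $\epsilon$-cover in $L^1(Q)$ of size at most $2\big((2eU/\epsilon)\ln(2eU/\epsilon)\big)^d$. Taking $\epsilon=\eta^2U$ shows that part 2 applies with $A=3$ and $D=4d$. Hence, for $0<v\le U$, with probability at least $1-e^{-x}$,

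$$Z(\mathbf G)\le C\Big(v\sqrt{H/m}+UH/m\Big),\qquad H=d\ln(eU/v)+x.\tag{6}$$

The leading term of (6) grows with the range $U$. The next lemma removes that dependence.

**Lemma 3** *Let $\mathbf G$ be a countable class of functions into $[0,\tau]$, with $\dim_P(\mathbf G)\le d\le m$. Suppose $\Lambda(g)\le\lambda$ for all $g\in\mathbf G$, where $\lambda>0$. Then*

$$\mathbf EZ(\mathbf G)\le C\Big(\lambda\sqrt{\frac dm}+\frac{\tau d\ln(e+\tau/\lambda)}m\Big).$$

Proof. Rescale so that $\lambda=1$. We may assume $\tau\ge1$, since raising $\tau$ to 1 changes the right side by at most a constant factor. Put $b_0=0$ and $b_j=\exp(2^j)$ for $j\ge1$. Let $J$ be the largest index with $b_J<\tau$, so that $2^J\le\ln(e+\tau)$. Write

$$g=\sum_{j=0}^Jg_j,\qquad g_j=g\wedge b_{j+1}-g\wedge b_j .$$

For each $j$, the functions $g_j$ form a class of pseudo dimension at most $d$. Their range lies in $[0,U_j]$, where $U_j=b_{j+1}\wedge\tau\ge1$. Also $\|g_j\|_2\le\|g\|_2\le1$ by Lemma 1.

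For $j\ge1$ we have $g_j\le g\,1\{g>b_j\}$, and $P(g>b_j)\le b_j^{-2}\le\exp(-2^j)$. Therefore $\|g_j\|_2\le V_g(e^{-u^2})$ whenever $u\le2^{j/2}$. Integrating over the intervals $[2^{(j-1)/2},2^{j/2}]$, and adding the term $j=0$, gives

$$\sum_{j=0}^J2^{j/2}\|g_j\|_2\le1+\frac{\Lambda(g)}{1-2^{-1/2}}\le5.\tag{7}$$

Fix $x>0$. For $0\le i\le j\le J$, apply (6) to the class $\{g_j:\|g_j\|_2\le2^{-i}\}$, with $v=2^{-i}$, $U=U_j$, and $x+2j+1$ in place of $x$. The failure probabilities sum to at most $e^{-x}\sum_j(j+1)e^{-2j-1}\le e^{-x}$. In each application,

$$H\le d(1+2^{j+1}+j)+x+2j+1\le C(1+x)d2^j.$$

Given $g$ and $j$, use the largest $i\le j$ with $\|g_j\|_2\le2^{-i}$. For this $i$ we have $2^{-i}\le2\|g_j\|_2+2^{-j}$. Thus, with probability at least $1-e^{-x}$, all $g\in\mathbf G$ satisfy

$$|\widehat{\mathbf E}g-\mathbf Eg|\le C(1+x)\sum_{j=0}^J\Big[\big(\|g_j\|_2+2^{-j}\big)\sqrt{\frac{d2^j}m}+\frac{\tau d2^j}m\Big].$$

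By (7), the right side is at most $C(1+x)\big(\sqrt{d/m}+\tau d\ln(e+\tau)/m\big)$. Integrating over $x$ completes the proof. □

Proof of Theorem 2. If $q\ge1$, then $\widehat{\mathbf E}_kf=0$, and $\mathbf Ef\le\Psi(f)$ by part 4 of Lemma 1, so the first claim holds. Assume $q<1$. Discard all $f$ with $\Psi(f)>R$, and put $\tau=2R/q$.

Let $\tau_f$ attain the minimum in (3). Then $\tau_f\le R/q=\tau/2$ and $\mathbf E(f-\tau_f)_+\le R$. It follows that

$$\mathbf E(f-\tau)_+\le R,\qquad P(f>\tau)\le\frac R{\tau/2}=q.\tag{8}$$

Write $f\wedge\tau=f\wedge\tau_f+w$. Then $0\le w\le\tau$ and $\mathbf Ew\le R$, so $\|w\|_2\le A:=R\sqrt{2/q}$. Apply part 2 of Lemma 1 with $\rho=A^2/\tau^2=q/2$. Since $q\ge d/m$, we have $\ln(2/q)\le2L$, and hence $\Lambda(w)\le3A\sqrt L$. Both $dL/m$ and $t/m$ are at most $q$. So part 3 of Lemma 1 and the triangle inequality give

$$\sqrt{d/m}\;\Lambda(f\wedge\tau)\le6R,\qquad\sqrt{t/m}\;\|f\wedge\tau\|_2\le3R.$$

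Apply Lemma 3 to $\mathbf G=\{f\wedge\tau:f\in\mathbf F\}$ with $\lambda=6R\sqrt{m/d}$. Here $\tau/\lambda\le\sqrt{m/d}$, so $\ln(e+\tau/\lambda)\le2L$. We obtain $\mathbf EZ(\mathbf G)\le C(R+\tau q)\le CR$. Now use (4) with $x=t+\ln2\le2t$. With probability at least $1-\delta/2$,

$$|\widehat{\mathbf E}(f\wedge\tau)-\mathbf E(f\wedge\tau)|\le CR\quad\text{for all }f.\tag{9}$$

Next apply (6) to the indicators $1\{f>\tau\}$, with $U=1$, $v=\sqrt q$ and the same $x$. In this case $H\le d(1+L/2)+2t\le2qm$. Hence, for a suitable universal $C_0$, with probability at least $1-\delta/2$ no $f$ exceeds $\tau$ at more than $C_0qm\le k$ examples.

On this event trimming deletes every value above $\tau$, so $\widehat{\mathbf E}_kf=\widehat{\mathbf E}_k(f\wedge\tau)$. Consequently

$$0\le\widehat{\mathbf E}(f\wedge\tau)-\widehat{\mathbf E}_kf\le k\tau/m\le2(C_0+1)R.$$

Together with (8) and (9), this proves the first claim. The second follows from Definition 2. □

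## 5 A matching lower bound

If every member of $\mathbf F$ is dominated by $\mu$, Theorem 2 estimates all the means to within $C\Psi(\mu)$. The next theorem shows that this is optimal, even for the easier task of selecting a function with nearly minimal mean.

**Theorem 3** *Let $\mu$ be a law on $[0,\infty)$ with finite mean, and let $d\ge1$, $m\ge3d$ and $0<\delta\le1/4$. There are a finite class $\mathbf F$ with $\dim_P(\mathbf F)\le d$ and a finite family $\mathcal P$ of distributions with the following properties.*

1. *Every $f\in\mathbf F$ is dominated by $\mu$ under every $P\in\mathcal P$.*
2. *For every rule, possibly randomized, that selects $\hat f\in\mathbf F$ from $m$ examples, there is $P\in\mathcal P$ with*
$$\mathbf{Pr}\Big(\mathbf E\hat f-\min_{f\in\mathbf F}\mathbf Ef\ge2^{-16}\Psi(\mu)\Big)>\delta.$$
3. *For all estimates $(e_f)_{f\in\mathbf F}$ computed from $m$ examples, there is $P\in\mathcal P$ with*
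$$\mathbf{Pr}\Big(\max_{f\in\mathbf F}|e_f-\mathbf Ef|\ge2^{-17}\Psi(\mu)\Big)>\delta.$$

Here $\mathbf E\hat f$ is the mean of the selected function on a fresh example. Let $\varphi$ be the rearrangement of $\mu$, which vanishes on $[1,\infty)$. Norms of functions of $s$ are taken with respect to Lebesgue measure on $(0,1)$. Put

$$n=m/d,\qquad r=t/m,\qquad q_0=L/n,\qquad L_0=\ln(1/q_0)=L-\ln L.$$

Then $q=q_0+r$, $1/n\le q_0\le1/e$, and $\max(1,L/2)\le L_0\le L$. Take $\tau=\varphi(q)$ in (3). Since $\varphi$ is nonincreasing, part 4 of Lemma 1 gives $\Psi(\mu)\le A_1+A_2$, where

$$A_1=\int_0^r\varphi+\sqrt r\,\|\varphi\wedge\varphi(q)\|_2,\qquad A_2=\int_0^{q_0}\varphi+\frac{\Lambda(\varphi\wedge\varphi(q_0))}{\sqrt n}.$$

We treat the two terms by separate constructions.

**Lemma 4** *Properties 1 and 2 of Theorem 3 can be achieved with $A_1/8$ in place of $2^{-16}\Psi(\mu)$.*

Proof. Let $P_0$ be uniform on $S=(0,1)\times\{-1,1\}$. Let $\mathbf F$ consist of the two functions $f_\pm(s,z)=\varphi(s)1\{z=\pm1\}$, so that $\dim_P(\mathbf F)\le1$. Put $\bar\varphi=\varphi\wedge\varphi(q)$ and

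$$h=\tfrac18\Big(1_{(0,r]}+\sqrt r\,\bar\varphi/\|\bar\varphi\|_2\Big),$$

omitting the second term if $\varphi(q)=0$. If $\varphi(q)>0$, then $\|\bar\varphi\|_2\ge\sqrt q\,\varphi(q)$. Hence in both cases $0\le h\le1/4$ and $\|h\|_2^2\le r/16$.

Let $P_\pm$ have density $1\mp zh(s)$ with respect to $P_0$. Both functions are dominated by $\mu$ under both distributions. Under $P_\pm$ the function $f_\pm$ has the smaller mean, and the gap is $\int h\varphi\ge A_1/8$.

The likelihood ratio $dP_+/dP_-$ has second moment at most $1+\frac{16}3\|h\|_2^2\le1+r/3$ under $P_-$. Suppose a rule selects correctly with probability at least $1-\delta$ under both distributions. The Cauchy–Schwarz inequality, applied to the event that it selects $f_+$, gives

$$(1-\delta)^2\le(1+r/3)^m\delta\le\delta^{2/3}.$$

This is false for $\delta\le1/4$. □

The second construction needs a perturbation whose energy grows only logarithmically as one moves into the tail.

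**Lemma 5** *There is a function $h:(0,1]\to[0,1]$ such that $\int h\varphi\ge A_2/4$ and*

$$n\int_\rho^1h^2\le2\min\big(L_0,\ln(1/\rho)\big)\qquad\text{for all }0\le\rho<1.\tag{10}$$

Proof. Now let $\bar\varphi=\varphi\wedge\varphi(q_0)$ and $V=V_{\bar\varphi}$. Put $h=(h_1+h_2)/2$, where $h_1=1_{(0,q_0]}$ and

$$h_2(s)=\frac{\bar\varphi(s)}{\sqrt n}\int_0^{\sqrt{L_0}}\frac{1\{s\le e^{-u^2}\}}{V(e^{-u^2})}\,du.$$

If $\varphi(q_0)=0$, take $h_2=0$. In the range of integration $V(e^{-u^2})\ge\sqrt{q_0}\,\varphi(q_0)$, so $h_2\le\sqrt{L_0/(nq_0)}\le1$.

For each $u$, the function $\bar\varphi\,1_{(0,e^{-u^2}]}/V(e^{-u^2})$ has norm 1. It vanishes on $(\rho,1]$ once $u^2\ge\ln(1/\rho)$. By Minkowski's inequality,

$$n\int_\rho^1h_2^2\le\min(L_0,\ln(1/\rho)).$$

Also $n\int_\rho^1h_1^2\le L\,1\{\rho<q_0\}\le2\min(L_0,\ln(1/\rho))$. These two bounds give (10), because $(1+\sqrt2)^2/4\le2$.

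Since $\varphi\ge\bar\varphi$, we have $\int h_2\varphi\ge n^{-1/2}\int_0^{\sqrt{L_0}}V(e^{-u^2})\,du$. The rest of $n^{-1/2}\Lambda(\bar\varphi)$ is

$$\frac{\varphi(q_0)}{\sqrt n}\int_{\sqrt{L_0}}^\infty e^{-u^2/2}du\le\varphi(q_0)\sqrt{q_0/n}\le q_0\varphi(q_0)\le\int h_1\varphi.$$

Therefore $A_2\le2\int h_1\varphi+\int h_2\varphi\le4\int h\varphi$. □

**Lemma 6** *Properties 1 and 2 of Theorem 3 can be achieved with $2^{-15}A_2$ in place of $2^{-16}\Psi(\mu)$.*

Proof. Choose $J\ge1$ with $4^{-J}\le q_0$, and take a complete binary tree with levels $0,\dots,J$. Attach to each node at level $j<J$ a separate copy of $(4^{-j-1},4^{-j}]$. Attach to each leaf a separate copy of $(0,4^{-J}]$. Let $\Omega$ be the disjoint union of these intervals. Its total length $\omega$ lies in $[1,2]$. For $x\in\Omega$, let $s(x)\in(0,1]$ be the number that $x$ represents. Along any path from the root to a leaf, $s(x)$ runs through $(0,1]$ exactly once.

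Let $B=1024$, and let $P_0$ be uniform on

$$S=\{1,\dots,d\}\times\{1,\dots,B\}\times\Omega\times\{-1,1\}.$$

A parameter $\theta=(a_i,\pi_i)_{i\le d}$ specifies a label $a_i\le B$ and a path $\pi_i$ for each $i$. Let $\chi_\theta(i,a,x)$ be 1 if $a=a_i$ and $x$ lies on $\pi_i$, and 0 otherwise. With $h$ from Lemma 5, define

$$f_\theta=\varphi(s(x))\,\chi_\theta(i,a,x)\,1\{z=1\},\qquad\frac{dP_\theta}{dP_0}=1-z\,h(s(x))\,\chi_\theta(i,a,x).$$

Let $\mathbf F$ and $\mathcal P$ consist of all $f_\theta$ and all $P_\theta$. The densities are at most 2, so $P_\theta(f_{\theta'}>y)\le\mu((y,\infty))/(B\omega)$. This proves property 1.

We next bound the dimension. At each point of $S$, the functions take only the value 0 and at most one positive value. So a shattered set must be shattered by their supports. Consider two points with the same $i$. Either no support contains both, or they lie on a common path with a common label. In the second case, every support containing the deeper point contains the other. Thus a shattered set has at most one point for each $i$, and $\dim_P(\mathbf F)\le d$.

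Given $\theta$ and $\theta'$, let $D_i\subseteq(0,1]$ be the set of values $s(x)$ on the common part of $\pi_i$ and $\pi_i'$ if $a_i=a_i'$. Let $D_i$ be empty otherwise. The mean of $f_{\theta'}$ under $P_\theta$ is

$$\frac1{2dB\omega}\sum_{i=1}^d\Big(\int\varphi-\int_{D_i}h\varphi\Big).$$

If $a_i\ne a_i'$ for at least $d/2$ indices, this exceeds the mean of $f_\theta$ by at least

$$\frac1{8B}\int h\varphi\ge2^{-15}A_2 .$$

It remains to show that no rule reliably identifies more than half of the labels.

Fix a label vector $\bar a$, and let $Q_{\bar a}$ be the average of $P_\theta^m$ over independent uniform paths $\pi_1,\dots,\pi_d$. With $\mathbf E_{\pi,\pi'}$ denoting the average over two independent choices of paths,

$$\int\Big(\frac{dQ_{\bar a}}{dP_0^m}\Big)^2dP_0^m=\mathbf E_{\pi,\pi'}\Big(1+\frac1{dB\omega}\sum_i\int_{D_i}h^2\Big)^m\le\Big(\mathbf E_{\pi,\pi'}\exp\Big(\frac nB\int_{D_1}h^2\Big)\Big)^d.$$

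Two independent paths first differ at level $j$, for $1\le j\le J$, with probability $2^{-j}$. In that case $D_1=(4^{-j},1]$, and (10) bounds the exponential by $4^{2j/B}\le2^{j/2}$. The paths coincide with probability $2^{-J}$. In that case (10) and $L_0\le\ln4^J$ bound the exponential by $2^{J/2}$. The last expectation is therefore at most

$$\sum_{j=1}^J2^{-j/2}+2^{-J/2}\le3,$$

and the second moment is at most $3^d$.

Let $W_{\bar a}$ be the event that the selected function has more than $d/2$ labels in common with $\bar a$. Any fixed label vector has this much in common with at most a fraction $2^dB^{-d/2}=16^{-d}$ of all label vectors. So the average of $P_0^m(W_{\bar a})$ over $\bar a$ is at most $16^{-d}$. By the Cauchy–Schwarz and Jensen inequalities,

$$B^{-d}\sum_{\bar a}Q_{\bar a}(W_{\bar a})\le B^{-d}\sum_{\bar a}\sqrt{3^dP_0^m(W_{\bar a})}\le(3/16)^{d/2}<\tfrac12.$$

Hence, under some $P_\theta$, the rule gets at least $d/2$ labels wrong with probability greater than $1/2$. □

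Proof of Theorem 3. One of $A_1$ and $A_2$ is at least $\Psi(\mu)/2$. Lemma 4 or Lemma 6 then gives properties 1 and 2. For property 3, apply property 2 to the rule that minimizes $e_f$. The excess mean of that rule is at most $2\max_f|e_f-\mathbf Ef|$. □

## 6 Some applications in learning

We first replace boundedness by the condition

$$\mathbf Ef^p\le M^{p-1}(\nu+\mathbf Ef)\qquad\text{for all }f\in\mathbf F.\tag{11}$$

A class with range $[0,M]$ satisfies (11) for every $p>1$. Define

$$m_p=\begin{cases}\dfrac M{\alpha^2\nu}\Big(d\ln\dfrac M\nu+\ln\dfrac1\delta\Big),&p>2,\\[3mm]\dfrac M{\alpha^{p/(p-1)}\nu}\Big(d\ln\dfrac M{\alpha\nu}+\ln\dfrac1\delta\Big),&1<p\le2.\end{cases}$$

**Corollary 1** *For each $p>1$ there are constants $K_p,\alpha_p>0$ such that the following hold for $d\ge1$, $0<\nu\le M/2$, $0<\alpha<1$ and $0<\delta\le1/4$.*

1. *Let $\mathbf F$ be a countable class of nonnegative integrable functions that satisfies (11) and has $\dim_P(\mathbf F)\le d$. Let $m\ge K_pm_p$. For a $k$ depending only on $p,d,m,\delta$ and $M/\nu$, with probability at least $1-\delta$,*
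$$d_\nu(\widehat{\mathbf E}_kf,\mathbf Ef)\le\alpha\quad\text{for all }f\in\mathbf F.$$
2. *If $\alpha\le\alpha_p$ and $m<m_p/K_p$, there are a finite class of pseudo dimension at most $d$ and a family of distributions satisfying (11) on which no estimator has this guarantee. On the same family, no selection rule achieves $d_\nu(\mathbf E\hat f,\min_f\mathbf Ef)\le\alpha$ with probability $1-\delta$ for every distribution.*

Proof. Take $M=1$. By Jensen's inequality, (11) implies $\nu+\mathbf Ef\le2^{p/(p-1)}$. So each $f$ has $s/2\le\nu+\mathbf Ef\le s$ for one of $N\le C_p\ln(1/\nu)$ values $s=2^i\nu$, $i\ge1$. Replace $\delta$ by $\delta/N$ in the definitions of $t$, $q$ and $k$. This adds at most $C_p\ln(1/\nu)$ to $t$.

For such $f$ and $s$, both $\mathbf Ef$ and $\mathbf Ef^p$ are at most $s$. Choose $\tau=(s/q)^{1/p}$. Then

$$\mathbf E(f-\tau)_+\le s\tau^{1-p}=q\tau\le s(q/\nu)^{1-1/p}.$$

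If $p\le2$, then $\|f\wedge\tau\|_2^2\le s\tau^{2-p}=q\tau^2$. Part 2 of Lemma 1 gives $\Lambda(f\wedge\tau)\le3\tau\sqrt{qL}$. Hence

$$\Psi(f)\le6s(q/\nu)^{1-1/p}.$$

If $p>2$, Hölder's inequality gives $V_f(r)^2\le s\min(1,(r/s)^{1-2/p})$. The same part of Lemma 1 then yields

$$\Psi(f)\le2s(q/\nu)^{1-1/p}+C_ps\sqrt{\frac{d\ln(1/\nu)+t}{\nu m}}.$$

The quantity $q$ decreases in $m$. At $m=Km_p$, with $K\ge3$, we have

$$qm\le C_p(\ln K)\big(d\ln(1/(\alpha\nu))+\ln(1/\delta)\big).$$

Thus $q/\nu\le C_p\alpha^{p/(p-1)}(\ln K)/K$ for all $m\ge Km_p$. For $p>2$ this step uses $\alpha^2(1+\ln(1/\alpha))\le C_p\alpha^{p/(p-1)}$. For $K$ large in terms of $p$, we conclude that $\Psi(f)\le\alpha s/(2C)$, where $C$ is the constant of Theorem 2. Applying that theorem at each of the $N$ levels gives $|\widehat{\mathbf E}_kf-\mathbf Ef|\le\alpha(\nu+\mathbf Ef)$ for all $f$. This proves part 1.

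For part 2, restore the original $\delta$. For small $\alpha_p$ we have $3d<m_p/K_p$. Since a procedure can ignore examples, we may assume $m\ge3d$.

For $0<\rho\le\nu$, let $\mu$ put mass $\rho$ at $(\nu/\rho)^{1/p}$ and the rest at 0. Every function dominated by $\mu$ has $\mathbf Ef^p\le\nu$ and $\mathbf Ef\le\nu$, and so satisfies (11). For such functions and $\alpha\le1/2$, an error of at most $\alpha$ in $d_\nu$ is an absolute error of at most $6\alpha\nu$. By Theorem 3, it suffices to find $\rho$ with $\Psi(\mu)>2^{20}\alpha\nu$. We may assume $2^{20}\alpha<1$.

If $p>2$, take $\rho=\nu$. The expression in (3) is affine in $\tau$ on $[0,1]$ and increasing afterwards. By part 1 of Lemma 1,

$$\Psi(\mu)\ge\min\Big(\nu,\sqrt{\nu(d\ln(1/\nu)+t)/m}\Big).$$

This exceeds $2^{20}\alpha\nu$ when $m<2^{-40}m_p$.

If $p\le2$, take $\rho=q\wedge\nu$. Part 4 of Lemma 1 gives $\Psi(\mu)\ge\nu(\rho/\nu)^{1-1/p}$. If this is at most $2^{20}\alpha\nu$, then

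$$q\le\epsilon:=\nu(2^{20}\alpha)^{p/(p-1)}.$$

For small $\alpha_p$ we have $\epsilon\le\alpha\nu$. Since $q\ge d/m$, it follows that $L\ge\ln(1/(\alpha\nu))$. Then $m=(dL+t)/q\ge2^{-20p/(p-1)}m_p$, which is excluded when $K_p$ is large. □

For a class bounded by $M$, the deleted values contribute at most $kM/m$. This is at most $\alpha\nu$ when $K_p$ is large. So part 1 with $p=3$ contains the bound (2) for ordinary empirical means.

For learning, choose a hypothesis that minimizes the trimmed empirical loss to within $\alpha\nu$. On the event of part 1, the triangle inequality for $d_\nu$ puts its error within $3\alpha$ of the optimal error, as in [11, Lemma 1]. For monotone losses, $\dim_P(l_{\mathcal H})=\dim_P(\mathcal H)$ [11, Lemma 5]. Hence the learning guarantee derived from [11, Theorem 7] holds under (11) with sample size $O(m_p)$. Similarly, the log likelihood loss on a discrete space needs only (11), and no lower bound on the probabilities.

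Part 2 concerns general losses. It applies to the learning problem with a single instance, decision space $\mathbf F$ and loss $l(y,f)=f(y)$. Special losses can permit faster learning, as Mathiasen, Qian and Zhivotovskiy [16] show for binary classification.

Finally, we identify the tails that cost only a constant factor.

**Corollary 2** *For every law $\mu$ on $[0,\infty)$ with finite mean, $m\ge3d$ and $\delta\le1/4$,*

$$\Psi(\mu)\le3\Big(\Lambda(\mu)\sqrt{d/m}+\|\mu\|_2\sqrt{\ln(1/\delta)/m}\Big).$$

*For fixed $d$ and $\delta$, $\liminf_{m\to\infty}\sqrt{m/d}\;\Psi(\mu)\ge\Lambda(\mu)$. Hence the minimax error, in the worst case over countable classes of pseudo dimension at most $d$ dominated by $\mu$, is $O(m^{-1/2})$ if and only if $\Lambda(\mu)<\infty$.*

Proof. We use the notation of Section 5. The Cauchy–Schwarz inequality and part 1 of Lemma 1 give

$$\int_0^r\varphi\le\sqrt r\,\|\mu\|_2,\qquad\int_0^{q_0}\varphi\le\sqrt{q_0/L_0}\,\Lambda(\mu)\le\sqrt{2/n}\,\Lambda(\mu).$$

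The first claim now follows from $\Psi(\mu)\le A_1+A_2$.

For the second, take a subsequence along which $\sqrt m\,\Psi(\mu)$ is bounded. The minimizers $\tau_m$ in (3) satisfy $\int(\varphi-\tau_m)_+\to0$. So they eventually exceed any fixed $y<\operatorname{ess\,sup}\varphi$, and then $\sqrt{m/d}\,\Psi(\mu)\ge\Lambda(\varphi\wedge y)$. Let $y$ increase and use monotone convergence. The last claim follows from Theorems 2 and 3. □

For example, let $\beta>0$ and suppose that for small $s$,

$$\varphi(s)=\frac1{\sqrt s\,\ln(1/s)\,(\ln\ln(1/s))^\beta}.$$

Then $V_\varphi(e^{-u^2})$ is of order $1/(u(\ln u)^\beta)$, so the rate $m^{-1/2}$ holds exactly when $\beta>1$. The moment $\int\varphi^2\ln(e+\varphi)$ is already finite for $\beta>1/2$, so finiteness of that moment is not sufficient.

This example also separates Theorem 2 from the two routes of Section 1.3. They replace $\Lambda(f\wedge\tau)$ in (3) by

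$$\|f\wedge\tau\|_2\sqrt{\ln\frac{e\tau}{\|f\wedge\tau\|_2}}\qquad\text{and}\qquad\int_0^\tau\sqrt{P(f>y)\ln\frac e{P(f>y)}}\;dy$$

respectively. The bias term forces $\tau\ge m^{1/2-o(1)}$. For $\beta>1$, both routes therefore give $m^{-1/2}(\ln m)^{1/2-o(1)}$, while the true rate is $m^{-1/2}$.

## 7 Conclusion

Boundedness can be dropped from the pseudo dimension theorem, and the functional $\Psi$ gives the cost of doing so for each tail. The gain over plain truncation is at most a factor of order $\sqrt{\ln(m/d)}$, and Theorem 3 shows that only a constant factor remains. That lower bound is a worst case over classes of a given dimension, so particular classes may converge faster. We have not optimized the constants. We also do not know the analogue of $\Psi$ for classes described only by a scale-sensitive dimension.

## Appendix

### A.1 Proof of Lemma 1

Since $f^*$ is nonincreasing, $V_f(r)\ge\sqrt r\,\|f\|_2$ for $r\le1$. Hence $\Lambda(f)\ge\sqrt{\pi/2}\,\|f\|_2$. Also $V_f(e^{-u^2})\ge V_f(r)$ for $u\le\sqrt{\ln(1/r)}$. This proves part 1.

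For part 2, put $u_0=\sqrt{\ln^+(1/\rho)}$. The integrand in $\Lambda(f)$ is at most $A$ for $u\le u_0$. It is at most $Ae^{-\gamma(u-u_0)^2/2}$ for $u>u_0$. Integration gives the bound. The special case follows from $V_f(r)\le\min(A,\tau\sqrt r)$.

In part 3, $(f+g)^*=f^*+g^*$ almost everywhere. So $V_{f+g}\le V_f+V_g$ by Minkowski's inequality.

For part 4, we have $\mathbf E(f-\tau)_+=\int_0^\infty(f^*-\tau)_+\ge\int_0^q(f^*-\tau)$. Equality holds when $\tau=f^*(q)$. □

### A.2 Proof of Theorem 1

Let $\mathbf G$ be a countable class of functions into $[0,1]$, and let $\epsilon,x>0$. We claim that for each choice of sign,

$$\mathbf{Pr}\Big(\exists g:\ \pm(\widehat{\mathbf E}g-\mathbf Eg)>\tfrac12(\widehat{\mathbf E}g^2+\mathbf Eg^2)+4\epsilon+x\Big)\le\mathbf E\,\mathcal N(\epsilon,\mathbf G_{|\bar\zeta})\,e^{-xm}.\tag{12}$$

Put $D(a,b)=\pm(a-b)-(a^2+b^2)/2$, and let $\xi'_1,\dots,\xi_m'$ be a second independent sample. By Jensen's inequality,

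$$\mathbf E\sup_g\exp\Big(m\big[\pm(\widehat{\mathbf E}g-\mathbf Eg)-\tfrac12(\widehat{\mathbf E}g^2+\mathbf Eg^2)\big]\Big)\le\mathbf E\sup_g\exp\sum_{i=1}^mD\big(g(\xi_i),g(\xi_i')\big).$$

The right side is unchanged if each pair $(\xi_i,\xi_i')$ is swapped independently with probability $1/2$. Condition on the $2m$ points, and take a smallest $\epsilon$-cover of the restriction of $\mathbf G$, with centers in $[0,1]^{2m}$.

The function $D$ is 2-Lipschitz in each argument on $[0,1]$. So replacing $g$ by its center changes the sum by at most $4\epsilon m$. For a fixed center, averaging over the swaps gives a product of factors

$$\cosh(a-b)\,e^{-(a^2+b^2)/2}\le e^{-ab}\le1.$$

The right side is therefore at most $e^{4\epsilon m}\,\mathbf E\,\mathcal N(\epsilon,\mathbf G_{|\bar\zeta})$. Markov's inequality now gives (12).

Take $\epsilon=\alpha\nu/(64\tau)$, $x=\alpha\nu/(8\tau)=\alpha^2\nu/(40M)$ and $y=8\epsilon+x$. Apply (12) with both signs to the functions $g=(f\wedge\tau)/\tau$. Apply it once more, with the plus sign and radius $2\epsilon$, to the functions $g^2$. Squaring an $\epsilon$-cover gives a $2\epsilon$-cover, so the three exceptional events together have at most the probability stated in the theorem.

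Outside these events, the third application and the inequality $g^4\le g^2$ give $\frac12\widehat{\mathbf E}g^2\le\frac32\mathbf Eg^2+y$. The first two applications then give

$$|\widehat{\mathbf E}g-\mathbf Eg|\le2\mathbf Eg^2+2y.$$

Multiplying by $\tau$ and using $(f-\tau)_+\le f^2/(4\tau)$, we obtain

$$|\widehat{\mathbf E}(f\wedge\tau)-\mathbf Ef|\le\frac{9\,\mathbf Ef^2}{4\tau}+2\tau y\le\frac9{20}\,\alpha(\nu+\mathbf Ef)+\frac{\alpha\nu}2\le\alpha(\nu+\mathbf Ef).\qquad□$$
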